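\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}

\title{Critical Scaling, Fisher Zeros, and the Freezing Transition of the Riemann Zeta-Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the shape of the freezing transition of the Riemann zeta-function, on the critical line and without any unproved hypothesis. Consider the integral of $|\zeta(1/2+it)|^{2\beta}$ over a random interval of length $2\pi$ at height $T$, where $\beta\to1$ as $T\to\infty$, at any speed and from either side. We prove that it is asymptotic in probability to an explicit function of $\beta$ and $T$ times a random factor that does not depend on $\beta$. This function joins the high-temperature scale of Fyodorov, Hiary and Keating to the frozen scale with exponent $3/2$. The complex zeros of the partition function within $O((\log\log T)^{-1/2})$ of $\beta=1$ are asymptotically deterministic: after rescaling they converge to the zeros of $1-\sqrt\pi\lambda e^{\lambda^2}\mathrm{erfc}\,\lambda$. Both results follow from an asymptotic formula for the smoothed density of states below the local maximum.
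\end{abstract}
\maketitle

The Riemann zeta-function, given for $\re s>1$ by
\begin{equation}
\zeta(s)=\prod_p(1-p^{-s})^{-1},
\end{equation}
varies so irregularly along the critical line that its logarithm can be treated as the energy of a disordered system. Let $\tau$ be uniformly distributed in $[T,2T]$ and put
\[
N=\log T,\qquad n=\log N,\qquad Z(h)=\zeta(\tfrac12+i\tau+ih),\qquad \langle g\rangle=\frac1{2\pi}\int_0^{2\pi}g(h)\,dh .
\]
The partition function at inverse temperature $\beta$ is
\begin{equation}
z_\beta=N\langle|Z|^{2\beta}\rangle .
\end{equation}

Fyodorov, Hiary and Keating \cite{FHK,FK} predicted that this system freezes at $\beta=1$, so that $n^{-1}\log z_\beta$ tends to $1+\beta^2$ for $\beta\le1$ and to $2\beta$ for $\beta\ge1$. They also predicted finer scales. For $\beta<1$ their random matrix calculation gives
\begin{equation}\label{Ze}
{\cal Z}_e=N^{1+\beta^2}\frac{G^2(1+\beta)}{G(1+2\beta)\Gamma(1-\beta^2)},
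\end{equation}
where $G$ is the Barnes function. For $\beta>1$ the integral should be governed by the maximum of $2\log|Z|$, which they placed at $2n-\frac32\log n+O(1)$. These two descriptions do not meet, since (\ref{Ze}) vanishes at $\beta=1$. The transition takes place in the range between them.

Arguin, Ouimet and Radziwi\l\l{} \cite{AOR} established the limiting free energy, which determines $z_\beta$ up to a factor $N^{o(1)}$. Harper \cite{Harper} showed that $z_1$ is typically $O(N^2/\sqrt n)$, and Arguin and Bailey \cite{AB} obtained upper bounds in the frozen phase. Arguin, Bourgade and Radziwi\l\l{} \cite{ABR} proved tightness of the recentred maximum. Limit laws are available for the random Euler product \cite{SW}, for the zeta-function slightly off the line \cite{Ouimet}, and for random matrices (see \cite{LNPZ}), but the law of the maximum on the line is open. The transition region has been understood for branching random walks, through the work of A\"id\'ekon and Shi, Alberts and Ortgiese, and Madaule \cite{BRW}, and in full by Pain \cite{Pain}.

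Our aim is to describe this region for the zeta-function itself. We measure energy from the predicted ground state, setting
\[
y(h)=2n-\tfrac32\log n-2\log|Z(h)|,\qquad
\rho_n(y)=\frac{y_+}{2\sqrt\pi\,n^{3/2}}\exp\Big(-\frac{(y+\frac32\log n)^2}{4n}\Big),
\]
where $y_+=\max(y,0)$. Let $X(p)$ be independent and uniform on the unit circle, and extend $X$ completely multiplicatively. Define
\[
F_j(h)=\prod_{\log p\le e^j}\big(1-X(p)p^{-1/2-ih}\big)^{-1},\qquad v_j=\E|F_j(h)|^2\asymp e^j .
\]

\medskip\noindent{\bf Theorem 1.} {\it The limit $\cD=\lim_{j\to\infty}\sqrt{\pi j}\,\langle|F_j|^2\rangle/v_j$ exists in probability and lies in $(0,\infty)$ almost surely. Let $f=f_T:\mathbb R\to(0,\infty)$ be deterministic functions such that $\log f_T$ has Lipschitz constant $\varepsilon=\varepsilon_T\to0$. Put
\[
S_T(f)=\frac{\langle|Z|^2f(y)\rangle}{N\int\rho_nf}.
\]
Then $S_T(f)\to\cD$ in law and $S_T(f)/S_T(1)\to1$ in probability as $T\to\infty$.}

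\medskip
The variable $\cD$ is, up to normalization, the mass of the critical chaos of Saksman and Webb \cite{SW}. The case $f=1$ was anticipated in \cite{SW,Harper}. We recall an announcement of it by Harper, Saksman and Webb, for which we have no reference, and we claim no priority for that case. The point of Theorem 1 is that it resolves the mass according to energy, on every scale that tends to infinity. For instance, if $Y\to\infty$ arbitrarily slowly and $Y=o(\sqrt n)$, then
\begin{equation}\label{dos}
N\langle e^{-y}\one_{y\le Y}\rangle\sim S_T(1)\,\frac{Y^2}{4\sqrt\pi}.
\end{equation}
Here and below, $\sim$ between random quantities means that their ratio tends to $1$ in probability. In this averaged sense the density of states at energy $y$ is $\cD\,ye^y/(2\sqrt\pi)$.

The transition is governed by the entire function
\begin{equation}
\Psi(\lambda)=\frac12\int_0^\infty ue^{-\lambda u-u^2/4}\,du=1-\sqrt\pi\,\lambda e^{\lambda^2}\mathrm{erfc}\,\lambda .
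\end{equation}

\medskip\noindent{\bf Theorem 2.} {\it For any real $\beta=\beta_T\to1$,
\begin{equation}\label{main}
z_\beta\sim S_T(1)\,\frac{N^{2\beta}n^{1-3\beta/2}}{\sqrt\pi}\,\Psi\Big(\sqrt n\,(\beta-1)+\frac{3\log n}{4\sqrt n}\Big).
\end{equation}
In particular, still with $\beta\to1$,}
\begin{equation}\label{sides}
z_\beta\sim S_T(1)\times
\begin{cases}
2(1-\beta)N^{1+\beta^2}, & \sqrt n\,(\beta-1)\to-\infty,\\[2mm]
\dfrac{N^{2\beta}n^{-3\beta/2}}{2\sqrt\pi\,(\beta-1)^2}, & \sqrt n\,(\beta-1)\to+\infty .
\end{cases}
\end{equation}

\medskip
The first line of (\ref{sides}) agrees with (\ref{Ze}), including the constant. The second exhibits the exponent $3/2$ with an exact amplitude. As the speed is arbitrary, both also hold when $T\to\infty$ first and $\beta\to1$ afterwards. Formula (\ref{main}) has the same form as Pain's for trees.

A phase transition can also be seen in the complex zeros of the partition function, the Fisher zeros \cite{zeros}. The function $z_\beta$ is holomorphic for $\re\beta>0$, and its zeros near the freezing point can be located exactly.

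\medskip\noindent{\bf Theorem 3.} {\it Uniformly for $\lambda$ in compact subsets of $\mathbb C$, in probability,
\begin{equation}\label{fisher}
e^{-2\lambda\sqrt n}\,z_{1+\lambda/\sqrt n}\big/z_1\longrightarrow\Psi(\lambda).
\end{equation}
Hence, in any fixed disc with no zero of $\Psi$ on its boundary, the zeros of $\lambda\mapsto z_{1+\lambda/\sqrt n}$ converge in probability to those of $\Psi$. The latter are simple, non-real and infinite in number, and their arguments tend to $\pm3\pi/4$.}

\medskip
It follows from (\ref{fisher}) that, under the critical Gibbs measure $|Z|^2dh/\int|Z|^2$, the variable $(n-\log|Z|)/\sqrt{n/2}$ has in probability the limiting Rayleigh density $xe^{-x^2/2}$, $x>0$. With the same weight on the whole of $[T,2T]$, Fazzari \cite{Fazzari} found a Gaussian, assuming the Riemann Hypothesis. It also follows that the specific heat $n^{-1}\partial_\beta^2\log z_\beta$ at $\beta=1+\lambda/\sqrt n$, with $\lambda$ real, tends to $(\log\Psi)''(\lambda)$. This passes from $2$ to $0$ and equals $4-\pi$ at the critical point.

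\medskip
We first deduce these statements from Theorem 1. Taking $f(y)=e^{-(\beta-1)y}$ gives (\ref{main}), because $\int\rho_nf\sim\Psi(\lambda)/\sqrt{\pi n}$ with $\lambda$ the argument shown there. The standard properties of erfc give
\begin{equation}\label{Psi}
\Psi(\lambda)=\Psi(-\lambda)-2\sqrt\pi\lambda e^{\lambda^2},\qquad \Psi(\lambda)\sim\frac1{2\lambda^2}\quad(\lambda\to\infty,\ |\arg\lambda|\le\tfrac{3\pi}4-\eta),
\end{equation}
for each $\eta>0$, and (\ref{sides}) follows. For (\ref{dos}), take $f=e^{-sy/Y}$ with $s>0$ and use the continuity theorem for Laplace transforms.

For complex $\lambda$, apply Theorem 1 to $e^{-y\re\lambda/\sqrt n}$ and to its products with $2+\cos(y\,\im\lambda/\sqrt n)$ and $2+\sin(y\,\im\lambda/\sqrt n)$. This proves (\ref{fisher}) pointwise. On $|\lambda|\le C$ the left side is bounded by the sum of its values at $\pm C$, so the convergence is locally uniform and Rouch\'e's theorem applies. At a zero of $\Psi$ one has $\Psi'=-1/\lambda\ne0$. The directions of the large zeros follow from (\ref{Psi}). If there were finitely many, $\Psi$ would be a polynomial times the exponential of a quadratic, contradicting (\ref{Psi}) on the positive axis.

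\medskip
We now turn to Theorem 1. The logarithm of the Euler product behaves like a random walk, and we shall restrict to points $h$ at which this walk respects a barrier. The twisted fourth moment then lets us replace $y(h)$ by the endpoint of the walk. This is where $\varepsilon\to0$ is essential: it removes the need for any knowledge of the local statistics of the zeros. What remains is a second moment calculation. The factorization into smooth and rough integers is Harper's \cite{Harper}. The encoding of barriers by polynomials whose degree depends on the scale comes from \cite{ABR}, and the conditional second moment method is standard for trees \cite{BRW,Pain}.

We normalize $\int\rho_nf=1$. Since $f/f(0)\to1$ on bounded sets,
\begin{equation}\label{f0}
f(0)=o(n^{3/2}).
\end{equation}
There are three large integer parameters $A\le r\le k$. Limits are taken in the order $T\to\infty$, $k\to\infty$, $r\to\infty$, and lastly $A\to\infty$. The symbol $o(1)$ refers to $T\to\infty$. A quantity is {\it negligible} if its iterated upper limit in $T,k,r$ is zero for each fixed large $A$; for random quantities this is meant in probability. Put
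\[
J=\lfloor n\rfloor-r,\quad d_j=\min(j,\lfloor n\rfloor-j),\quad b_j=10\log d_j,\quad s_j=\max(d_j,k)^{1/10},\quad a=\frac{3\log n}{2n},\quad \mu=2-a,\quad\delta=r^{-3}.
\]
Note that $e^{aw}\le w^{3/2}$ for $3\le w\le n$.

To a sequence $u=(u_j)_{A<j\le J}$ attach the walk $y_j=2A+\sum_{A<i\le j}(\mu-u_i)$ and the conditions
\begin{align*}
\cG_l&:\quad |u_j|\le d_j\ \text{ and }\ y_j\ge-b_j\quad(A<j\le l),\\
\cS&:\quad y_j\ge s_j\quad(k\le j\le J),\ \text{ and }\ y_J\le n .
\end{align*}
Our main weight is
\[
\Phi=f(y_J)\one_{\cG_J\cap\cS}=\one_{\cG_k}\,\Gamma(y_k,u_{>k}),
\]
where $\Gamma$ is $f(y_J)$ times the indicator of $\cS$ and of $|u_j|\le d_j$ for $j>k$.

Let $\gamma(u)=(4\pi)^{-1/2}e^{-u^2/4}$. Under $\bP$, let the $u_j$ be independent with density $\gamma(u-2)$. Taking products over $A<i\le j$, we have
\begin{equation}\label{tilt}
\prod\frac{\gamma(u_i)}{\gamma(u_i-2)}=e^{-j-A+a(j-A)+y_j},\qquad
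\prod\frac{\gamma(u_i-4)}{\gamma(u_i-2)}=e^{-j+3A-a(j-A)-y_j}.
\end{equation}
Define $H(x)=\bE\,\Gamma(x,\cdot)$ and $H_l(x)=\bE[f(y_J);\ y_j\ge0\ (l\le j\le J)\mid y_l=x]$.

\medskip\noindent{\bf Lemma 1.} {\it
(a) For $A\le i\le l\le J$ and $x\ge-b_i$,
\[
\bE[f(y_l);\ y_j\ge-b_j\ (i<j\le l)\mid y_i=x]\ll e^{|x|/2}(i+n-l)^2 .
\]
(b) For $x\ge0$ and $A\le l\le J$, $H_l(x)\ll_r e^{al}d_l^3e^{x/2}$.

\noindent(c) $\lim_k\limsup_T\bE[f(y_J);\cG_J\setminus\cS]=0$.

\noindent(d) $\limsup_k\limsup_T\bE[|H(y_k)-(y_k)_+|;\cG_k]\ll_Ae^{-r}$. For large $k$, $1\le\lim_T\bE[(y_k)_+;\cG_k]\ll_A1$.}

\medskip\noindent{\it Proof.} A Gaussian bridge of $m$ steps from $x\ge0$ to $y\ge0$ stays non-negative with probability $\ll(1+x)(1+y)/m$. For $x,y\le\sqrt m$ this is the classical ballot theorem \cite{ballot}. Otherwise we may assume $\max(x,\sqrt m)\le y\le m$. Multiply the bridge at time $j\le m/2$ by $m/(m-j)$. This gives a walk $W_j$ with step variances in $[2,8]$ for which $e^{-\theta W_j}$, $\theta=y/m$, is a martingale. The overshoot at zero has Gaussian tails, so optional stopping gives $\bE[1-e^{-\theta W_{\lfloor m/2\rfloor}};\text{survival}]\ll\theta(1+x)$. By Harris's inequality and $\theta^2m\ge1$, the left side is $\gg\bP(\text{survival})$, as required.

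Now consider the bridge from $(i,x)$ to $(l,y)$, with $m=l-i$. Suppose it stays above $-b_\cdot$ and has a negative minimum at an interior time $j$. Then it stays above the constant $-b_j$, and $y_j\in[-b_j,0]$. The density of $y_j$ is $O(m_j^{-1/2})$, where $m_j=\min(j-i,l-j)$. Applying the ballot bound on both sides of $j$ gives probability $\ll b_j^5m_j^{-3/2}(1+x_+)(1+y_+)/m$. In the remaining case the bridge stays above $-\max(b_i,b_l)$. Since $b_j\le\max(b_i,b_l)+10\log(1+m_j)$, summation gives
\begin{equation}\label{ballot}
\bP(y_j\ge-b_j\ (i\le j\le l)\mid y_i=x,\,y_l=y)\ll(b_i+b_l)^5\,\frac{(1+x_+)(1+y_+)}{l-i}.
\end{equation}
Write $p_m(x,y)=(4\pi m)^{-1/2}e^{-(y-x+am)^2/4m}$ for the transition density.

(a) For $l=i$ use (\ref{f0}). Otherwise put $w=n-m$, $t=1+|x|+\log w$ and $y'=y-x-aw$. Then $b_i+b_l+|y-y'|\ll t$ and $p_m(x,y)\le m^{-1/2}e^{-(y'+an)^2/4n}$. Integrate (\ref{ballot}) against $p_mf$. For $y'\ge1$, compare the integrand with $\rho_n(y')f(y')$. For $y'<1$ we have $|y|\ll t$ and use (\ref{f0}). The total is $\ll t^8e^{O(\varepsilon t)}(n/m)^{3/2}\ll e^{|x|/2}w^2$.

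(b) For $l\le n/2$ use (a), and for $l=J$ use (\ref{f0}). Otherwise let $m=J-l\le n/2$ and $y'=y-x+am$. If $y'\ge1$, then $p_m(x,y)\le e^{-y'^2/2n}\ll n^{3/2}\rho_n(y')$ and $f(y)\le f(y')e^{\varepsilon(x+am)}$. If $y'<1$, then $0\le y\le x+1$. Hence $H_l(x)\ll n^{3/2}d_le^{x/2}$, and $n^{3/2}=e^{an}\ll e^{al}d_l^{3/2}$.

(c) Fix $i$ and let $x$ be bounded. For $0<y\le\eta n$, the ratio of $p_{J-i}(x,y)y/(J-i)$ to $\rho_n(y)$ is $1+O(\eta)+o(1)$. For $y>\eta n$ both are $O(e^{-\eta y/5})$. Together with (\ref{f0}) this shows, for any fixed $C,\eta>0$, that
\begin{equation}\label{mass}
\frac{y_+}{J-i}\,p_{J-i}(x,y)f(y)\,dy\ \text{ has mass }1+o(1),\text{ all but }o(1)\text{ of it in }(C,\eta n).
\end{equation}
By (\ref{f0}), (\ref{ballot}) and (\ref{mass}), paths in $\cG_J$ with $y_J>n$ or $y_J\le3k^2$ contribute $o(1)$. These include all paths with $y_i<s_i$ for some $i\ge k$ with $d_i<k$. If $d_i\ge k$, apply (\ref{ballot}) on both sides of $i$. Given $y_J=y$, the probability of $\cG_J\cap\{y_i<s_i\}$ is $\ll_{A,r}s_i^3d_i^{-3/2}(\log d_i)^{10}(1+y_+)/n$. Summing over $i$ and integrating gives $O_{A,r}(k^{-1/10})$.

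(d) Interpolate the walk by Brownian motion, and let $\mathcal B$ be the event that it stays positive on $[k,J]$. A Brownian bridge of duration $m$ from $x>0$ to $y>0$ stays positive with probability $1-e^{-xy/m}$. So (\ref{mass}) gives $\bE[f(y_J);\mathcal B\mid y_k=x]\to x_+$, uniformly for bounded $x$. It remains to bound the $f(y_J)$-mass of the symmetric difference of $\cG_k\cap\mathcal B$ and $\cG_J\cap\cS$.

Given a walk in $\cS$, the event $\mathcal B$ fails with probability at most $\sum_je^{-s_js_{j+1}}$, which tends to zero as $k\to\infty$. By (a) this part is acceptable. By (c), only paths above $-b_\cdot$ with some $|u_j|>d_j$, $j>k$, are left. For $j\le n/2$, apply (a) from time $j$, obtaining $O((j+r)^2e^{O(j)-cj^2})$. For $j>n/2$, apply (a) up to time $j-1$ and use $f(y_J)\le f(y_{j-1})\exp(\varepsilon\sum_{i\ge j}|\mu-u_i|)$, obtaining $O_A(e^{d_j-cd_j^2})$. Summation proves the first claim.

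The limit in the second claim does not involve $r$. Its upper bound therefore follows from the first claim and (a) with $r=A$. For the lower bound, the limiting Brownian motion has no drift, so the mean of $y_k$ on the event that it stays positive on $[A,k]$ is $2A$. Paths with $|u_j|>j$ contribute at most $\bE[|y_j|;|u_j|>j]\ll je^{-cj^2}$ to this. \hfill$\Box$

\medskip
Next we build the walk from the primes. We write $\E_T$ for expectation when $X(p)=p^{-i\tau}$, and $\E$ when the $X(p)$ are independent. Norms $\|\cdot\|_q$ refer to $\E$. Let $\cP_1=\{\log p\le e\}$ and $\cP_j=\{e^{j-1}<\log p\le e^j\}$ for $j\ge2$. Let $L_j$ be the part of the Euler product over $\cP_j$, and put
\[
Y_j(h)=2\,\re\sum_{p\in\cP_j}X(p)p^{-1/2-ih}.
\]
For $A<j\le J$, write $d=d_j$ and divide $[0,2\pi]$ into $\lceil e^jd^4\rceil$ equal cells. Let $h_j$ be the left endpoint of the cell containing $h$. To every cell attach an independent noise $\xi_j(h_j)$ with density
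\[
\kappa_j(u)=\mathrm{const}\cdot\Big(\frac{\sin d^4u}{d^4u}\Big)^{2d^4}.
\]
Both expectations include this noise. The Fourier transform of $\kappa_j$ is supported in $[-2d^8,2d^8]$, so $\kappa_j\le d^8$, and $|\xi_j|>2d^{-4}$ with probability at most $e^{-d^4}$. Set
\[
u_j(h)=Y_j(h_j)+\xi_j(h_j).
\]
Thus $y_j$, $\cG_l$, $\cS$ and $\Phi$ become functions of $h$. Given $X$, the variable $u_j(h)$ has density $\kappa_j(u,h)=\kappa_j(u-Y_j(h_j))$.

The purpose of the noise is to make this density close to a polynomial. Put $K=K_j=(\lfloor n\rfloor-j)^{20}$ and
\[
\Xi_j(h)=(2d^8)^{2K+1}Y_j(h_j)^{2K}/(2K)!\,.
\]
Let $\kappa_j^+(u,h)$ be $\Xi_j(h)$ plus the Taylor polynomial of degree $2K-1$ of $\kappa_j(u,h)$ in the variable $Y_j(h_j)$. Then, for all $X$,
\begin{equation}\label{sandwich}
\kappa_j\le\kappa_j^+\le\kappa_j+2\Xi_j .
\end{equation}
Since $\|Y_j\|_q\ll\sqrt q$, we have $\|\Xi_j\|_{16}\le e^{-K}$. Likewise, given $X$, the probability that $|u_j(h)|>d$ is at most
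\[
\omega_j(h)=e^{-d^4}+\big(Y_j(h_j)/(d-1)\big)^{2\lfloor c_0d^2\rfloor},\qquad\text{and}\quad\|\omega_j\|_2\ll e^{-cd^2},
\]
for suitable absolute constants $c_0,c>0$.

For $1\le j\le J$, let $\tilde L_j$ be the sum of the terms of $L_j$ of degree at most $K_j$ in $X$, and let $\tilde F_j=\tilde L_1\cdots\tilde L_j$. Replacing $X$ by $wX$ with $|w|=6/5$ and using Cauchy's inequality gives $\|L_j-\tilde L_j\|_{16}\ll e^{-K_j/6}$.

\medskip\noindent{\bf Lemma 2.} {\it Let $A<j\le J$, $|u|,|u'|\le d=d_j$ and $h,h'\in[0,2\pi]$.

\noindent(a) If $\sigma\in\{0,1,2\}$ and $|\im z|\le e^{-J}$, then
\[
\E[\kappa_j(u,h)|L_j(z)|^{2\sigma}]=(1+O(d^{-2}))\,\gamma(u-c_j)\,\E|L_j(z)|^{2\sigma},
\]
where $c_j=O(1)$ is independent of $u$. One may take $c_j=2\sigma$ if $|z-h|\ll e^{-j}d^{-4}$.

\noindent(b) If $|h-h'|>d^4e^{-j}$, then
\[
\E[\kappa_j(u,h)\kappa_j(u',h')|L_j(h)L_j(h')|^2]=(1+O(d^{-2}))\,\gamma(u-2)\gamma(u'-2)\,(\E|L_j(h)|^2)^2 .
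\]
(c) The left sides change by $O(e^{-K_j/10})$ if $\kappa_j$ is replaced by $\kappa_j^+$, if $L_j$ is replaced by $\tilde L_j$, or if a factor $1+4d\,\Xi_j(h')$ is inserted. They become $O(e^{-K_j/10})$ if a factor $\kappa_j$ is replaced by $\Xi_j$, or $L_j$ by $L_j-\tilde L_j$.}

\medskip\noindent{\it Proof.} Under the weight in (a) the $X(p)$ remain independent. The term of $Y_j(h_j)$ indexed by $p$ is $O(p^{-1/2})$. Up to $O(p^{-3/2})$, it has mean $2\sigma\,\re p^{-1-i(z-h_j)}$ and variance $2/p$. So on $[-2d^8,2d^8]$ the characteristic function of $Y_j(h_j)$ differs from a Gaussian one by $O(d^{24}\exp(-e^{j-1}/2))$. As $d\le j$, Fourier inversion shows that the weighted mean of $\kappa_j(u,h)$ is the convolution of this Gaussian with $\kappa_j$, up to $O(e^{-d^4})$.

The prime number theorem gives, for $|\Delta|\le10$,
\[
\sum_{p\in\cP_j}p^{-1-i\Delta}=\int_{e^{j-1}}^{e^j}e^{-i\Delta t}\frac{dt}t+O(e^{-j}).
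\]
The Gaussian therefore has variance $2+O(d^{-4})$. Its mean is bounded, and is $2\sigma+O(d^{-4})$ when $|z-h|\ll e^{-j}d^{-4}$. For $|u|\le d$, these errors and the convolution change its density by a factor $1+O(d^{-2})$. This proves (a).

Part (b) is the same calculation in two dimensions. All cross terms, including the one in $\log\E|L_j(h)L_j(h')|^2$, are $O(e^{-j}/|h-h'|)=O(d^{-4})$. Part (c) follows from H\"older's inequality and $\|L_j\|_{16}\ll1$. \hfill$\Box$

\medskip
Call a polynomial $\sum c_{q,q'}X(q)\overline{X(q')}$ {\it short} if $q$, $q'$ and $\sum|c_{q,q'}|$ are at most $T^{\delta/100}$. Since $\sum_{j\le J}K_je^j\ll r^{20}e^{-r}N$, any product containing boundedly many of $\kappa_j^+,\Xi_j,\omega_j,\tilde L_j,\overline{\tilde L_j}$ for each $j$ is short when $r$ is large.

\medskip\noindent{\bf Lemma 3.} {\it Let $U$ be short.

\noindent(a) Let $P_1,P_2$ have the form $\sum_{\nu\le T^{1-\delta}}c_\nu X(\nu)$ with $\sum|c_\nu|^2\le N^{10}$. Then, for real $|\Delta|\le10$,
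\[
\E_T[\tau^{i\Delta}UP_1\overline{P_2}]=\E_T[\tau^{i\Delta}]\;\E[UP_1\overline{P_2}]+O(T^{-\delta/2}).
\]
(b) Suppose that $U\ge0$ for all $X$ and that $U$ involves only primes with $\log p\le e^j$, where $j\le J$. Then}
\[
\E_T[|Z(h)|^4U]\ll e^{4(n-j)}\max_{|z-h|\le81/N}\E[|F_j(z)|^4U]+T^{-1/10}.
\]

\medskip\noindent{\it Proof.} For (a), apply the mean value theorem for Dirichlet polynomials \cite{MV} to $X(q)P_1$ and $X(q')P_2$, and insert $\tau^{i\Delta}$ by partial integration.

For (b), translation reduces us to $h=0$. Majorize the range of integration by a smooth function $w(t/T)\ge0$ supported in $[T/2,4T]$. We use Theorem 1.1 of Hughes and Young \cite{HY}. For coprime $q,q'$ with $qq'\le T^{1/6}$ and shifts $\alpha_i\ll1/N$, it evaluates
\[
\int(q/q')^{-it}\zeta(\tfrac12+\alpha_1+it)\zeta(\tfrac12+\alpha_2+it)\zeta(\tfrac12+\alpha_3-it)\zeta(\tfrac12+\alpha_4-it)\,w(t/T)\,dt
\]
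as six main terms with error $O(T^{3/4+\eta}(qq')^{7/8})$, for any $\eta>0$. In our notation the first main term is $\int w(t/T)\,dt$ times
\[
\frac{\prod_{i=1,2}\prod_{l=3,4}\zeta(1+\alpha_i+\alpha_l)}{\zeta(2+\sum\alpha_i)}\;\frac{\E[X(q)\overline{X(q')}\,\Pi]}{\E\,\Pi},\qquad
\Pi=\prod_{\log p\le e^j}\ \prod_{i=1,2}\Big(1-\frac{X(p)}{p^{1/2+\alpha_i}}\Big)^{-1}\prod_{l=3,4}\Big(1-\frac{\overline{X(p)}}{p^{1/2+\alpha_l}}\Big)^{-1}.
\]
The others have the shifts permuted with signs, and a bounded factor $(t/2\pi)^{O(1/N)}$ in the integral.

Sum over the coefficients of $U$. As in \cite{HRS}, bound the value at $\alpha=0$ by the maximum on $|\alpha_i|=3^i/N$. There the zeta factors are $O(N^4)$ and $|\E\,\Pi|\asymp e^{4j}$. Also $|\Pi|$ is at most an average of four terms $|F_j(z)|^4$. \hfill$\Box$

\medskip
The products of Gaussian densities that occur are at least $e^{-n^3}$. The additive errors in Lemma 3 can therefore be absorbed in the main terms, and we omit them.

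\medskip
The first step of the argument is to impose the barrier. For $j\le n/2$, the probability that $|u_j(h)|>d_j$ for some $h$ is $\ll e^jd_j^4e^{-cd_j^2}$, and here $d_j\ge j-1$.

Next consider, for any $j\le J$, the event that $\cG_{j-1}$ holds and $|u_j|\le d_j$, but $y_j<-b_j$. It forces $y_{j-1}\le d_j$, so by (\ref{ballot}) its $\bP$-probability is $\ll A^2d_j^3(j-A)^{-3/2}$. By (\ref{sandwich}) and Lemmas 2 and 3(a), the density of $(u_i(h))_{i\le j}$ on this event is $\ll\prod\gamma(u_i)$. As $h$ varies, this vector takes $O(e^jd_j^4)$ values. By (\ref{tilt}), the event occurs for some $h$ with probability
\[
\ll e^jd_j^4\cdot e^{-j-A}j^{3/2}d_j^{-10}\cdot A^2d_j^3(j-A)^{-3/2}\ll A^4e^{-A}d_j^{-3}.
\]
Both bounds are summable over $j>A$. Hence, outside an event $\mathcal O_A$ whose probability is $O(e^{-A/2})$ for large $T$, every $h$ satisfies one of two alternatives. Either $\cG_J$ holds, or for some $j>n/2$ the condition $\cG_{j-1}$ holds and $|u_j(h)|>d_j$.

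\medskip
The second step is to replace the true energy by the walk. Put $Q_j=e^{n\mu-y_j}$ and $\Omega=|Z|^2/Q_j=e^{y_j-y(h)}$. The Lipschitz condition gives
\[
|Z|^2|f(y)-f(y_j)|\le f(y_j)Q_j\,\Omega\big(\max(\Omega,\Omega^{-1})^\varepsilon-1\big)\ll\varepsilon f(y_j)\big(Q_j+|Z|^4/Q_j\big).
\]
The same bound without the factor $\varepsilon$ holds for $|Z|^2f(y)$.

Let $V\ge0$ be a function of $(u_i)_{i\le j}$ supported in $\cG_j$. Integrate out the noise and replace each $\kappa_i$ by $\kappa_i^+$. Then use Lemma 3, Lemma 2 with $\sigma=0$ and $\sigma=2$, and (\ref{tilt}). Since $\E|F_j(z)|^4\ll e^{4j}$, we get
\begin{equation}\label{fourth}
\E_T\big[V(u(h))\,(Q_j+|Z(h)|^4/Q_j)\big]\ll_ANe^{2(n-j)}\,\bE V .
\end{equation}
If the condition $|u_{j+1}(h)|>d_{j+1}$ is added on the left, the majorant $\omega_{j+1}$ supplies a further factor $e^{-cd_{j+1}^2}$.

By Lemma 1(a), the points of the second alternative contribute to $S_T(f)$ a term of mean $\ll_A\sum_{d\ge r}d^2e^{2d-cd^2}$. By Lemma 1(c), the points of $\cG_J\setminus\cS$ contribute a term whose mean tends to zero as $k\to\infty$ with $r$ fixed. On $\cG_J\cap\cS$, replacing $f(y)$ by $f(y_J)$ costs $O_{A,r}(\varepsilon)$. Therefore, outside $\mathcal O_A$,
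\begin{equation}\label{step2}
S_T(f)-N^{-1}\langle\Phi|Z|^2\rangle\quad\text{is negligible.}
\end{equation}

\medskip
The third step is to factorize $Z$. Let $\phi(v)$ equal $1$ for $v\le(\frac12-\delta)N$, equal $0$ for $v\ge(\frac12+\delta)N$, and be linear in between. Put
\[
D(h)=\sum_\nu X(\nu)\nu^{-1/2-ih}\phi(\log\nu),
\]
and let $\chi=\chi(\frac12+i\tau+ih)$ be the unimodular factor in the functional equation. Take the approximate functional equation \cite[Ch.~IV]{Titchmarsh} with first sum of length $T^{1/2+\theta}$. Changing the length of the second sum to $T^{1/2-\theta}$ causes an error of mean square $O(1)$, as one sees by expanding the square. Averaging over $|\theta|\le\delta$ gives $\E_T|Z-D-\chi\overline D|^2\ll1$. This error is harmless, because $\Phi\ll n^{3/2}N^\varepsilon=o(N)$.

From now on $m$ runs over the {\it rough} integers, which have no prime factor with $\log p\le e^J$, and $q$ over the integers having only such factors. For $1\le x\le T$,
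\begin{equation}\label{rough}
v_J\sum_{m\le x}\frac1m=\log x+O(\delta N).
\end{equation}
Indeed $v_J=\sum1/q$, which gives the lower bound. For the upper bound restrict to $q\le T^\delta$, noting that $\sum_{q>T^\delta}1/q\le(\delta N)^{-1}\sum(\log q)/q\ll\delta v_J$. Define
\[
R(h)=\sum_{m\le T^{1/2-\delta}}X(m)m^{-1/2-ih},\qquad W=\E|R|^2,\qquad P=\tilde F_JR,
\]
so that $2Wv_J/N=1+O(\delta)$. We claim that
\begin{equation}\label{step3}
\E_T[\Phi(h)|D(h)-P(h)|^2]\ll_AN/r .
\end{equation}

Put $\Phi^+=\int\Phi(u)\prod_j\kappa_j^+(u_j,h)\,du$ and $\|g\|_*^2=\E[\Phi^+|g|^2]$. By (\ref{sandwich}) and Lemma 3(a) it suffices to bound $\|D-P\|_*^2$. Lemmas 1(a) and 2, with a telescoping sum for the second estimate, give
\begin{equation}\label{norms}
\|F_J(h)\|_*^2\ll_Ar^2v_J,\qquad\|F_J(h)-\tilde F_J(h)\|_*^2\ll_Ae^{-r}v_J .
\end{equation}
We also need a shifted bound. For $|\im t|\le e^{-J}$, let $l\in[A,J]$ be maximal such that $|t|\le e^{-j}d_j^{-4}$ for all $A<j\le l$. Then $e^{(n-l)/2}\ll e^r+N|t|$. Use $\Phi\le\one_{\cG_l}f(y_l)\prod_{j>l}e^{\varepsilon|\mu-u_j|}$, and apply Lemma 2 with $c_j=2$ for $j\le l$ and $c_j=O(1)$ afterwards. Lemma 1(a) gives
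\[
\|F_J(h+t)\|_*^2\ll_A(n-l)^2e^{O(\varepsilon(n-l))}v_J\ll(e^r+N|t|)^{1/5}v_J .
\]
Using Cauchy's formula when $|t|\le e^{-J}/2$, we deduce for all real $t$ that
\begin{equation}\label{shift}
\|F_J(h+t)-F_J(h)\|_*\ll_Ae^{r/10}(|t|e^Jv_J)^{1/2}.
\end{equation}

Now write
\[
D(h)=\sum_{m\le T}\frac{X(m)}{m^{1/2+ih}}\big(F_J(h)\phi(\log m)+B(\log m)\big),\qquad
B(v)=\sum_q\frac{X(q)}{q^{1/2+ih}}\big(\phi(v+\log q)-\phi(v)\big).
\]
Fourier inversion for $\phi'$ gives
\[
\sup_v|B(v)|\le\int_{\mathbb R}|F_J(h+t)-F_J(h)|\min\Big(1,\frac1{\delta N|t|}\Big)\frac{dt}{|t|}.
\]
So (\ref{shift}) yields $\|\sup|B|\|_*^2\ll_A\delta^{-1}e^{-4r/5}v_J$. The $X(m)$ are orthonormal and independent of $\Phi^+$, $F_J$, $\tilde F_J$ and $B$. By (\ref{rough}) and (\ref{norms}),
\[
\|D-P\|_*^2\ll_AN\big(\delta r^2+\delta^{-1}e^{-4r/5}+e^{-r}\big)\ll N/r,
\]
which is (\ref{step3}).

Consequently $(N^{-1}\langle\Phi|Z|^2\rangle)^{1/2}$ differs negligibly from the square root of
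\begin{equation}\label{MM}
N^{-1}\langle\Phi|P+\chi\overline P|^2\rangle=(1+O(\delta))(M_1+\re M_2),\qquad
M_1=\frac{\langle\Phi|P|^2\rangle}{Wv_J},\quad M_2=\frac{\langle\Phi\overline\chi P^2\rangle}{Wv_J}.
\end{equation}

\medskip
The fourth step shows that $M_1$ is determined by the small primes and that $M_2$ is negligible. Write $\Phi|P|^2/(Wv_J)=g\,\Gamma\Lambda$, where
\[
g=\one_{\cG_k}|\tilde F_k|^2/v_k,\qquad\Lambda=v_k|\tilde L_{k+1}\cdots\tilde L_JR|^2/(Wv_J).
\]
Put $\cD'=\langle gH(y_k)\rangle$ and $\psi=1/(1+\cD')$. By Lemmas 1(d), 2 and 3(a), both $\E_T\cD'$ and $\E\cD'$ are $O_A(1)$ in the iterated limit. We shall prove that
\begin{equation}\label{step4}
\E_T[\psi(M_1-\cD')^2]\quad\text{and}\quad\E_T[\psi|M_2|^2]\quad\text{are negligible.}
\end{equation}
By Cauchy--Schwarz, $\E_T|M_1-\cD'|$ and $\E_T|M_2|$ are then negligible too. Expand the squares as integrals over $(h,h')$. A prime on $g,\Gamma,\Lambda,H,\Phi,P,R$ or $y_j$ will denote its value at $h'$. Put $\Delta=h-h'$.

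Suppose first that $|\Delta|>k^4e^{-k}$. Then Lemma 2(b) applies for every $j>k$, because $d_j^4e^{-j}$ is decreasing. We also have, uniformly in such pairs,
\begin{equation}\label{RR}
\E|RR'|^2=W^2+o(1),\qquad\E[R^2\overline{R'}^{\,2}]=1+o(1).
\end{equation}
To see this, parametrize the solutions of $m_1m_2=m_3m_4$ as $(\nu_1\nu_2)(\nu_3\nu_4)=(\nu_1\nu_3)(\nu_2\nu_4)$ with $(\nu_2,\nu_3)=1$. Each solution has weight $(\nu_1\nu_2\nu_3\nu_4)^{-1}$. Its phase is $(\nu_2/\nu_3)^{-i\Delta}$ in the first mean and $(\nu_1\nu_2\nu_3\nu_4)^{-i\Delta}$ in the second. The main terms arise when all variables carrying a phase equal $1$. Otherwise take the first such variable exceeding $1$ and sum over its largest prime factor. This prime runs through an interval beyond $\exp(e^J)$, with $O_r(1)$ omissions, so the sum is $O_{k,r}(e^{-J})$ by the prime number theorem. The remaining sums are $O_r(1)$, and (\ref{RR}) follows.

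Integrating out the noise gives
\[
\E_T[\psi gg'\Gamma\Gamma'\Lambda\Lambda']=\iint\E_T\Big[\Theta_{u,u'}\,\Lambda\Lambda'\prod_{j>k}\kappa_j(u_j,h)\kappa_j(u_j',h')\Big]du\,du',
\]
where $\Theta_{u,u'}$ is the mean of $\psi gg'\Gamma(y_k,u)\Gamma(y_k',u')$ over the noise of levels up to $k$. It is a function on the fixed torus of variables $X(p)$, $\log p\le e^k$.

On $\cG_k$ we have $|y_k|\le3k^2$. Put $\Gamma^*(u)=\sup_{|x|\le3k^2}\Gamma(x,u)$. Lemma 1(a), started from $3k^2$, shows that $\bE\Gamma^*\ll_{k,r}1$. The derivative of each $\kappa_j$ is integrable, so the supremum and the Lipschitz constant of $\Theta_{u,u'}$ are $O_{k,r}(\Gamma^*(u)\Gamma^*(u'))$. We may thus replace $\Theta_{u,u'}$ by its Fej\'er mean of degree $\lfloor n\rfloor$, with uniform error $o(1)\Gamma^*(u)\Gamma^*(u')$. This mean is a non-negative short polynomial.

Next replace every $\kappa_j$ by $\kappa_j^+$. By (\ref{sandwich}), the increase is at most the sum of the polynomials obtained by changing one factor $\kappa_j^+$ to $2\Xi_j$. Lemma 3(a) now applies to all the terms. Independence, Lemma 2 and (\ref{RR}) give
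\begin{equation}\label{far}
\E_T[\psi gg'\Gamma\Gamma'\Lambda\Lambda']=(1+O(1/r))\,\E[\psi gg'HH']+o(1).
\end{equation}
The same formula holds, by the same argument, with $H$ in place of $\Gamma\Lambda$ at one or both points. The main terms cancel in the first expression in (\ref{step4}). These pairs therefore contribute $\ll r^{-1}\E[\psi\cD'^2]+o(1)\ll_A1/r$.

For $M_2$, Stirling's formula shows that the two factors $\chi$ combine to $(\tau/2\pi)^{i\Delta}+O(1/T)$. Make the same replacements, bounding their errors in absolute value as in (\ref{far}). Then apply Lemma 3(a), separate the mean of $R^2\overline{R'}^{\,2}$, and bound the rest in absolute value. By (\ref{RR}) this gains a factor $W^{-2}\ll e^{-2r}$ over (\ref{far}). The contribution is again $O_A(1/r)$.

Now suppose that $|\Delta|\le k^4e^{-k}$. We use $\psi\le1$ and discard the negative cross terms. It suffices to bound $\E_T[\Phi\Phi'|PP'|^2]/(Wv_J)^2$ and $\E_T[gg'HH']$. Let $l\in[k,J]$ be maximal with $|\Delta|\le d_l^4e^{-l}$.

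In the first mean replace $\kappa_j$ by $\kappa_j^+$, with only one such factor at levels where $h$ and $h'$ share a cell, and apply Lemma 3(a). We have $\E|R|^4\ll_r1$. By Lemma 2(b), the levels above $l$ contribute $O(H_l(y_l)H_l(y_l'))$. What remains is the product of the values at $h$ and $h'$ of
\[
\one_{\cG_l}\one_{y_l\ge s_l}H_l(y_l)|\tilde F_l|^2/v_l,
\]
which is at most the mean of their squares. In the square at $h$, the variables belonging only to $h'$ integrate to factors at most $1+4d_j\Xi_j(h')$. Lemma 2 with $\sigma=2$, (\ref{tilt}) and Lemma 1(a,b) now give the bound
\[
\ll_{A,r}e^{l}\,\bE\big[e^{-al-y_l}H_l(y_l)^2;\ \cG_l,\ y_l\ge s_l\big]\ll_{A,r}e^ld_l^3e^{-s_l/2}\,\bE[H_l(y_l);\cG_l]\ll_{A,r}e^ld_l^3e^{-s_l/2}.
\]
The second mean obeys this bound with $l=k$, since $H(x)\le\one_{x\ge s_k}H_k(x)$. The pairs with $|\Delta|\le d_l^4e^{-l}$ have measure $O(d_l^4e^{-l})$. The total is $\ll_{A,r}\sum_{l\ge k}d_l^7e^{-s_l/2}$, which tends to zero as $k\to\infty$, uniformly in $T$. This proves (\ref{step4}).

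\medskip
Finally, we identify the limit. Let
\[
\cD_{A,k}=\big\langle\one_{\cG_k}\,(y_k)_+\,|F_k|^2\big\rangle/v_k,
\]
where the walk is now formed with $\mu=2$. This is a bounded function of finitely many $X(p)$ and noises. It does not involve $T$, $r$ or $f$. By Lemmas 1(d), 2 and 3(a), $\E_T|\cD'-\cD_{A,k}|$ is negligible. Here changing $\mu$ to $2$ and $\tilde F_k$ to $F_k$ costs $o(1)$, since $k$ is fixed and the noise has a density.

Combine this with (\ref{step2}), (\ref{MM}), (\ref{step4}) and the bound on the mean of $\cD'$. For every $\eta>0$ we can choose $A,r,k$ so that
\begin{equation}\label{approx}
\limsup_{T\to\infty}\mathrm{Prob}\big(|S_T(f)-\cD_{A,k}|>\eta\big)<\eta,
\end{equation}
and one choice serves for both $f$ and the constant function. Hence $S_T(f)-S_T(1)\to0$ in probability. By the Kronecker--Weyl theorem, the law of $\cD_{A,k}$ under $\E_T$ converges to its law under $\E$.

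The argument also applies in the independent model, with $f$ constant and $|F_J|^2/v_J$ in place of $|Z|^2/N$. There Lemma 3 is not needed. The second step uses Lemma 2 with $\sigma=1$ instead of (\ref{fourth}), the third step is absent, and the fourth concerns only $M_1$, with $R=W=1$ and $\tilde L_j=L_j$. Since $\int\rho_n\sim(\pi n)^{-1/2}$, we obtain (\ref{approx}) for $\Sigma_J=\sqrt{\pi J}\langle|F_J|^2\rangle/v_J$, with the same $\cD_{A,k}$. So $\Sigma_J$ is Cauchy in probability, its limit $\cD$ is finite, and $S_T(f)\to\cD$ in law.

Changing finitely many $X(p)$ alters every $\Sigma_J$ by a factor bounded above and below. Thus $\{\cD>0\}$ has probability $0$ or $1$. By Lemmas 1(d) and 2, $\E\cD_{A,k}\ge\frac12$ for large $A$ and $k$. By the fourth step we can fix $r,k$ with $\limsup_T\E|M_1-\cD_{A,k}|\le\frac14$. In the model $M_1\le2\Sigma_J$, so
\[
\liminf_T\E\min(\cD_{A,k},2\Sigma_J)\ge\tfrac14 .
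\]
As $\cD_{A,k}$ is bounded, $\Sigma_J$ cannot tend to zero in probability. Hence $\cD>0$ almost surely, and $S_T(f)/S_T(1)\to1$. This completes the proof of Theorem 1. \hfill$\Box$

\medskip
In conclusion, the partition function of $\zeta(1/2+it)$ passes through its freezing point according to the same law as that of a branching random walk. Throughout the region $\beta\to1$, the arithmetic enters only through the single factor $\cD$. For fixed $\beta\ne1$ the second step loses a constant, which should depend on the local statistics of the zeros. We do not determine that constant, nor the limiting law of the maximum.

\end{document}
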